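\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Ls}{L_{\mathrm{signal}}}
\newcommand{\Ln}{L_{\mathrm{noise}}}
\newcommand{\cs}{c_{\mathrm{signal}}}
\newcommand{\cn}{c_{\mathrm{noise}}}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ther}{Theorem}
\newtheorem{cor}{Corollary}

\title{Mini-batch SGD beyond spectral expressions:\\ sharp exponents, a third convergent phase, exact loss constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the large-time loss of mini-batch SGD with momentum on noiseless least squares problems with eigenvalue exponent $\nu>1$ and target exponent $\zeta>0$. Velikanov, Kuznedelev and Yarotsky obtained the rate $t^{-\min(\zeta,2-1/\nu)}$ and its constant after replacing the sampling noise by a ``Spectrally Expressible'' surrogate. We treat the true noise, at all stable hyperparameters, under a standard fourth-moment bound that all bounded features satisfy. We prove that 1) the sharp worst-case exponent is $\min\{\zeta,\,1+(\zeta-1)(1-1/\nu),\,2-1/\nu\}$, so that there is a third, slower phase at $1<\zeta<2$; 2) for continuous kernels on compact sets, and for features with bounded kurtosis, the leading term of the loss is given by a gradient flow with a modified metric and initial covariance; 3) the constants in the two known phases are averages of explicit functions of the input, and reduce to the known spectral formulas for the surrogate noise.
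\end{abstract}

\section{Introduction}

The subject of this paper is Stochastic Gradient Descent (SGD) with a constant learning rate $\alpha$ and momentum $\beta$ \citep{polyak1964}:
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t+v_{t+1},\qquad v_{t+1}=-\alpha\nabla L_{B_t}(w_t)+\beta v_t,\qquad v_0=0 .
\end{equation}
Here $L_{B_t}$ is the quadratic loss of a linear model $\langle w,\psi(x)\rangle$ on a fresh batch $B_t$ of $b$ inputs. We ask how the mean loss $L(t)$ decays when the Hessian eigenvalues decay as $k^{-\nu}$ and full-batch descent converges as $t^{-\zeta}$.

The main theorem of \citet[Theorem 2]{vky} answers this question for a modified dynamics, in which the covariance of the gradient noise is replaced by a \emph{Spectrally Expressible} (SE) approximation built from the Hessian alone. It states that, in an averaged sense, $L(t)\sim Ct^{-\min(\zeta,2-1/\nu)}$ with an explicit $C$. The two branches of the minimum are called the signal-dominated and the noise-dominated phase. \citet{yv} later obtained pointwise asymptotics, again under the SE approximation.

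Much less is known for the true noise. Rates faster than $1/t$ have been proved under assumptions that tie the fourth moments of the features to the spectrum \citep{berthier,varre,yv}. Without such assumptions, the best last-iterate bound we know of is the recent $O(1/t)$ bound of \citet{dd} for SGD without momentum. This leaves open whether the SE exponents and constants describe actual SGD on general data. We show that the exponent is a valid guarantee for $\zeta<1$ and $\zeta\ge2$ but not in between, and we find the constants that replace the SE constants.

\paragraph{Outline and main contributions.}
\begin{enumerate}
\item We express the exact loss through an \textbf{operator renewal sequence} (Sec.~\ref{sec:renewal}) and bound this sequence in the \textbf{whole stability region}, for momenta of either sign (Sec.~\ref{sec:stab}).
\item We find the \textbf{sharp worst-case exponent} over all feature distributions with a given spectrum (Theorem~\ref{th:exp}). For $1<\zeta<2$ it equals $1+(\zeta-1)(1-1/\nu)$, which is smaller than both SE exponents. This \textbf{third phase} is realized, for every Hessian and target obeying the power laws, by features of constant norm.
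\item Under a tightness condition, which holds for every continuous kernel on a compact set, we find the \textbf{leading term} of $L(t)$ (Theorem~\ref{th:asym}) and the \textbf{exact constants} in the signal- and noise-dominated phases (Theorem~\ref{th:const}). The theorem of \citet{vky} follows as a special case, in pointwise form and including the boundary between the phases. For the kernel $\min(x,x')$ we show that the true constant differs from the SE one.
\end{enumerate}
Earlier work, including the origins of the techniques we use, is reviewed in Appendix~\ref{app:related}. The proofs are in Appendices~\ref{app:renewal}--\ref{app:const}.

\section{The setting and the sampling noise}\label{sec:setting}

Inputs $x$ have law $\mu$, and the features $\psi(x)$ lie in an infinite-dimensional separable Hilbert space $\cH$, with $\E\|\psi\|^2<\infty$. The Hessian $H=\E[\psi\otimes\psi]$ has an orthonormal eigenbasis $u_k$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. For $X\succeq0$ we write $\|v\|_X^2=\langle v,Xv\rangle$. The target is $\langle w^*,\psi(x)\rangle$, the error is $\Delta_t=w_t-w^*$ with a deterministic $\Delta_0$, and the mean loss is $L(t)=\frac12\E\|\Delta_t\|_H^2$.

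We require only $\|\Delta_0\|_H<\infty$. Thus $\Delta_0$ belongs to the completion $\cH_-$ of $\cH$ in this norm, and $\langle\Delta_0,\psi(\cdot)\rangle$ is an element of $L^2(\mu)$. Let $\cK$ be the cone of operators $X$ such that $0\preceq X\preceq\kappa H$ for some $\kappa$. For $X\in\cK$ the seminorm $\|\cdot\|_X$ extends to $\cH_-$ by continuity.

Throughout the paper we assume that
\begin{equation}\label{eq:standing}
\E\big[\|\psi\|^2\,\psi\otimes\psi\big]\preceq RH\ \text{ for some }R,\qquad |\beta|<1,\qquad 0<\alpha\lambda_1<2(1+\beta).
\end{equation}
The first condition is standard \citep{bm}; it holds if $\|\psi\|^2\le R$, and also for Gaussian features. The other two say that full-batch descent converges. We set
\[
\gamma=\frac1b,\qquad a=\frac{\alpha}{1-\beta},\qquad S_t=e^{-atH}.
\]
The constants $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the problem and the hyperparameters but not on time.

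The batches consist of i.i.d.\ inputs. Let $\eta_t=\nabla L_{B_t}(w_t)-H\Delta_t\in\cH$ be the gradient noise, and let $\E_t$ denote expectation given $B_0,\dots,B_{t-1}$. For bounded $X\succeq0$,
\begin{equation}\label{eq:noise}
\E_t\eta_t=0,\qquad \E_t\|\eta_t\|_X^2=\gamma\|\Delta_t\|^2_{\Sigma(X)},
\end{equation}
where
\begin{equation}\label{eq:Sigma}
\Sigma(X)=\E\big[\langle\psi,X\psi\rangle\,\psi\otimes\psi\big]-HXH .
\end{equation}
Since $\|v\|^2_{\Sigma(X)}=\E\|\langle v,\psi\rangle\psi-Hv\|_X^2$, the linear map $\Sigma$ preserves order and commutes with bounded increasing limits. Moreover,
\begin{equation}\label{eq:Sprop}
\Sigma(I)\preceq RH,\qquad \Tr[X\,\Sigma(X')]=\Tr[X'\,\Sigma(X)] .
\end{equation}

The SE dynamics of \citet{vky} replaces \eqref{eq:Sigma} by
\begin{equation}\label{eq:SE}
\Sigma(X)=\Tr[HX]\,H-\tau HXH,\qquad 0\le\tau\le1 .
\end{equation}
This map has all the properties just listed, with $R=\Tr H$, and \eqref{eq:noise} can be realized for it, with any $\gamma\ge0$, by conditionally Gaussian $\eta_t$. Propositions~\ref{pr:renewal}--\ref{pr:key}, part I of Theorem~\ref{th:exp} and Theorem~\ref{th:asym} use only these properties, so they also cover the SE dynamics.

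\section{Reduction to an operator renewal sequence}\label{sec:renewal}

Let the polynomials $p_t(\lambda)$ and $q_t(\lambda)$ solve
\begin{equation}\label{eq:pq}
y_{t+1}=(1+\beta-\alpha\lambda)y_t-\beta y_{t-1},\qquad (p_0,p_1)=(1,1-\alpha\lambda),\quad (q_0,q_1)=(0,\alpha).
\end{equation}
We also write $p_t,q_t$ for $p_t(H),q_t(H)$. Iteration \eqref{eq:sgd} then gives
\begin{equation}\label{eq:duhamel}
\Delta_t=p_t\Delta_0-\sum_{s<t}q_{t-s}\eta_s .
\end{equation}
Define the order-preserving maps $\cT_jX=\gamma\Sigma(q_jXq_j)$, $j\ge1$, and the operators $G_t\in\cK$ by $G_0=H$ and
\begin{equation}\label{eq:Gt}
G_t=\sum_{j=1}^t\cT_jG_{t-j}=\sum_{n\ge1}\ \sum_{j_1+\dots+j_n=t}\cT_{j_1}\cdots\cT_{j_n}H,\qquad t\ge1 .
\end{equation}
A term of the last sum describes $n$ successive injections of noise, with waiting times $j_1,\dots,j_n$.

\begin{prop}\label{pr:renewal}
Let $0\le m\le t$ and $\Delta_u^{(m)}=p_u\Delta_0-\sum_{s<m}q_{u-s}\eta_s$ for $u\ge m$. Then
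\begin{equation}\label{eq:renewal}
2L(t)=\sum_{u=m}^t\E\|\Delta_u^{(m)}\|^2_{G_{t-u}}.\qquad\text{In particular,}\quad 2L(t)=\sum_{s=0}^t\|p_s\Delta_0\|^2_{G_{t-s}} .
\end{equation}
\end{prop}

In the SE dynamics different eigenspaces interact through a rank-one map, and the problem reduces to a scalar renewal equation. For the true noise we have to work with the operators $G_t$ themselves.

\section{Stability analysis}\label{sec:stab}

\paragraph{The stability condition.}
For $X\in\cK$ put $\cQ X=\sum_jq_jXq_j$ and $\cT X=\sum_j\cT_jX=\gamma\Sigma(\cQ X)$. The variance formula for a second-order autoregression gives
\begin{equation}\label{eq:omega}
\cQ H=\omega(H),\qquad \omega(\lambda)=\sum_j\lambda q_j(\lambda)^2=\frac{a(1+\beta)}{2(1+\beta)-\alpha\lambda}.
\end{equation}
Hence $\cQ X$ is bounded, and $\cT$ maps $\cK$ to itself.

\begin{prop}\label{pr:stab}
The following statements are equivalent:
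\textbf{(1)} $\sum_tL(t)<\infty$ for every $\Delta_0\in\cH$;
\textbf{(2)} the equation $G=H+\cT G$ has a solution $G\in\cK$;
\textbf{(3)} $\cT^nH\preceq Cr^nH$ for some $r\in(0,1)$ and all $n$.
If they hold, the solution is unique and
\begin{equation}\label{eq:G}
G=\sum_{n\ge0}\cT^nH=\sum_{t\ge0}G_t .
\end{equation}
\end{prop}

We call SGD \emph{stable} if these statements hold. By (1), stability is necessary for the loss to be summable on all targets of finite norm, so it is not an additional smallness assumption. Since $\cT H\preceq\gamma R\,\omega(\lambda_1)H$, a simple sufficient condition is
\begin{equation}\label{eq:suff}
\frac{\alpha R}{b(1-\beta)}+\frac{\alpha\lambda_1}{1+\beta}<2 .
\end{equation}

\paragraph{Decay of the renewal sequence.}
Let $\epsilon(T)$ be the least number such that
\begin{equation}\label{eq:eps}
\Sigma(e^{-TH})\preceq\epsilon(T)\,H .
\end{equation}
It bounds the noise that a unit of loss can send to the eigenvalues below $1/T$. The function $\epsilon$ is nonincreasing and at most $R$. Our main estimate is the following.

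\begin{prop}\label{pr:key}
Let SGD be stable. There are $c>0$ and a nonincreasing family of operators $\overline G_t$, $t>0$, such that $G_t\preceq\overline G_t$ for integer $t\ge1$ and
\begin{gather}
t\,\overline G_t\preceq\bar\epsilon(t)H,\qquad \sum_{j\ge t}G_j\preceq\bar\epsilon(t)H,\qquad\text{where}\quad\bar\epsilon(t)=C\sum_{n\ge1}n^4r^n\epsilon(ct/n),\label{eq:key1}\\
\Tr\overline G_t\le C\sum_{n\ge1}n^3r^n\Tr\big[H^2e^{-2ctH/n}\big].\label{eq:key2}
\end{gather}
\end{prop}

The idea is to single out a waiting time $j_i\ge t/n$ in \eqref{eq:Gt}. One cannot simply multiply the norms of the factors: the available bound $\cT_jH\preceq CH/j$ is not summable, although $\sum_j\cT_jH\preceq CH$. We instead sum the factors on either side of $\cT_{j_i}$ as operators. A maximal inequality (Lemma~\ref{lm:max}) removes the constraint $j_1+\dots+j_n=t$ that couples them. The bound \eqref{eq:key2} comes from the symmetry in \eqref{eq:Sprop}, and its rate depends on the eigenvalues only.

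\begin{cor}\label{cor:1t}
If SGD is stable, then $L(t)\le C\|\Delta_0\|^2/t$ for all $\Delta_0\in\cH$ and $t\ge1$, with $C$ independent of $\Delta_0$.
\end{cor}

This extends the rate of \citet{dd} to SGD with momentum and to the whole stability region, though without their absolute constant.

\section{Loss asymptotics for power-law spectra}\label{sec:power}

From now on we assume the power laws of \citet{vky}: as $k\to\infty$,
\begin{equation}\label{eq:power}
\lambda_k\sim\Lambda k^{-\nu},\qquad \sum_{l\ge k}\lambda_l\langle u_l,\Delta_0\rangle^2\sim Kk^{-\nu\zeta},\qquad \nu>1,\quad\zeta,\Lambda,K>0 .
\end{equation}
We abbreviate $\sigma=1-1/\nu\in(0,1)$.

\paragraph{Exponents.} Define
\begin{equation}\label{eq:xistar}
\xi_*=\begin{cases}\zeta,&\zeta\le1,\\ 1+(\zeta-1)(1-1/\nu),&1\le\zeta\le2,\\ 2-1/\nu,&\zeta\ge2.\end{cases}
\end{equation}

\begin{ther}\label{th:exp}
Let $H$ and $\Delta_0$ satisfy \eqref{eq:power}.

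\textbf{I. (bounds)} For every feature distribution with Hessian $H$ and all stable hyperparameters,
\[
t^{-\zeta}\lesssim L(t)\lesssim t^{-\xi_*}\qquad(t\to\infty),
\]
except that at $\zeta=1$ the upper bound is $t^{-1}\log t$.

\textbf{II. (sharpness)} There are two feature distributions with Hessian $H$ on the sphere $\|\psi\|^2=\Tr H$ such that, for all stable hyperparameters, $L(t)\asymp t^{-\zeta}$ for the first and $L(t)\asymp t^{-\xi_*}$ for the second. At $\zeta=1$ the second has instead $L(t)\asymp t^{-1}\log t$ along a sequence of times. For $\zeta>1$ there is also a compactly supported distribution with Hessian $H$ and $L(t)\gtrsim t^{-\xi_*}(\log t)^{-4}$.
\end{ther}

The distributions in part II admit stable hyperparameters by \eqref{eq:suff}. For $\zeta<1$ and $\zeta\ge2$ the theorem shows that the SE rate is an upper bound for all bounded features. For $1<\zeta<2$ we have $\xi_*<\min(\zeta,2-1/\nu)$, so the SE rate can fail by a power of $t$. For example, at $\nu=2$ and $\zeta=3/2$ the SE rate is $t^{-3/2}$ and the true worst case is $t^{-5/4}$. The strip $1<\zeta<2$ contains the entire boundary between the two SE phases.

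The mechanism of the third phase is a transfer of error between spectral scales. The eigenvalues of order $1/t$ have total weight of order $t^{-\sigma}$, so they can all be produced by inputs of total probability $t^{-\sigma}$. These rare inputs can also carry the part of the target with eigenvalues of order $t^{-\sigma}$, whose squared norm is $t^{-\sigma(\zeta-1)}$. In fitting that part, SGD moves a fixed fraction of it to the eigenvalues $1/t$. There it survives until time $t$ and contributes $t^{-1-\sigma(\zeta-1)}$ to the loss.

\paragraph{The leading term.}
We call the features \emph{tight} if $\epsilon(T)\to0$, and \emph{delocalized} if $\epsilon(T)=O(T^{-\sigma})$.

If $\psi$ takes values in a compact set, then $\epsilon(T)\le\sup_x\langle\psi(x),e^{-TH}\psi(x)\rangle\to0$, because strong convergence is uniform on compact sets. Thus every continuous kernel on a compact space has tight features, for every $\mu$. If $\E\langle v,\psi\rangle^4\le C\|v\|_H^4$ for all $v$, or if $\langle u_k,\psi\rangle^2\le C\lambda_k$ for all $k$, then $\E[\langle u_k,\psi\rangle^2\psi\otimes\psi]\preceq C\lambda_kH$. In these cases $\epsilon(T)\le C\Tr[He^{-TH}]\lesssim T^{-\sigma}$, and the features are delocalized. The last bound also holds for the SE map.

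Let $N_t=\sum_{s<t}\E[\eta_s\otimes\eta_s]$ be the accumulated noise covariance, and put
\begin{equation}\label{eq:LsLn}
\Ls(t)=\tfrac12\|S_t\Delta_0\|_G^2,\qquad \Ln(t)=\tfrac{a^2}{2}\Tr[S_tGS_tN_t].
\end{equation}

\begin{ther}\label{th:asym}
Assume \eqref{eq:power}, stability and tightness, and let $\xi>0$. Then $L(t)=O(t^{-\xi})$ if and only if $\Ls(t)+\Ln(t)=O(t^{-\xi})$, and in this case
\begin{equation}\label{eq:asym}
L(t)=\Ls(t)+\Ln(t)+o(t^{-\xi}).
\end{equation}
If in addition $\xi>1$, then \eqref{eq:asym} also holds with $N_t$ replaced by its limit $N_\infty$.
\end{ther}

To leading order, therefore, SGD is a gradient flow that starts from the covariance $\Delta_0\otimes\Delta_0+a^2N_t$ and whose error is measured by $G$ instead of $H$. The proof shows that only the noise injected near the two ends of $[0,t]$ matters: the early noise produces $N_t$ and the late noise produces $G$. The theorem applies in all three phases. It is false without tightness (Appendix~\ref{app:examples}).

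\paragraph{Constants.}
Introduce two time-independent functions of the input,
\begin{equation}\label{eq:hl}
h(x)=1+\gamma\|\psi(x)\|^2_{\cQ G},\qquad \ell(x)=\sum_{s\ge0}\E\langle\Delta_s,\psi(x)\rangle^2 .
\end{equation}
The function $h$ measures how much an error at $x$ is amplified by the noise it causes. The function $\ell$ is the total squared error ever made at $x$. It is needed only for $\zeta>1$, where it is integrable and, like $h$, is given by a Neumann series in $\cT$ (Eq.~\eqref{eq:ellseries}). Let $f_t(x)=\langle S_t\Delta_0,\psi(x)\rangle$ be the residual of the gradient flow, let $k_t(x,x')=\langle\psi(x),S_t\psi(x')\rangle$, and set
\begin{align}
A(t)&=\frac{\int hf_t^2\,d\mu}{\int f_t^2\,d\mu},&
B(t)&=\frac{\iint h(x)\ell(x')k_t(x,x')^2\,d\mu(x)d\mu(x')}{\iint k_t(x,x')^2\,d\mu(x)d\mu(x')},\label{eq:AB}\\
\cs&=\frac{K\Gamma(\zeta+1)}{2}(2a\Lambda)^{-\zeta},&
\cn&=\frac{\gamma\,\Gamma(2-1/\nu)}{8\nu}(2a\Lambda)^{1/\nu}.\label{eq:cc}
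\end{align}

\begin{ther}\label{th:const}
Assume \eqref{eq:power} and stability. Suppose either that the features are tight and $\zeta\notin[1,2)$, or that they are delocalized. Then
\begin{equation}\label{eq:const}
L(t)=\begin{cases}
\big(\cs A(t)+o(1)\big)\,t^{-\zeta},&\zeta<2-1/\nu,\\
\big(\cs A(t)+\cn B(t)+o(1)\big)\,t^{-\zeta},&\zeta=2-1/\nu,\\
\big(\cn B(t)+o(1)\big)\,t^{1/\nu-2},&\zeta>2-1/\nu .
\end{cases}
\end{equation}
The factors $A(t)\ge1$ and $B(t)\ge0$ are bounded in the cases where they appear.
\end{ther}

To compare with \citet{vky}, recall their identity $\sum_tL(t)z^t=\widetilde V(z)/(2-2z\widetilde U(z))$ for the SE dynamics, in which $\widetilde V$ and $\widetilde U$ are explicit signal and noise generating functions. In our notation
\begin{equation}\label{eq:U1}
\widetilde U(1)=\sum_k\frac{\gamma\lambda_k\omega(\lambda_k)}{1+\tau\gamma\lambda_k\omega(\lambda_k)} .
\end{equation}

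\begin{cor}\label{cor:SE}
For the SE dynamics with \eqref{eq:power} and $\widetilde U(1)<1$, Eq.~\eqref{eq:const} holds with
\[
A(t)\equiv\frac1{1-\widetilde U(1)},\qquad B(t)\equiv\frac{\widetilde V(1)}{(1-\widetilde U(1))^2}.
\]
\end{cor}

Multiplying by $t$ and summing gives their Theorem 2, which describes $\sum_{t\le T}tL(t)$ for $\zeta\ne2-1/\nu$.

In general the constants depend on where in the input space the slow modes are located. The next example shows this for a classical kernel.

\begin{prop}\label{pr:brown}
Let $\langle\psi(x),\psi(x')\rangle=\min(x,x')$ with $\mu$ uniform on $[0,1]$, so that $\nu=2$, and let SGD be stable.
\textbf{I.} For the constant target $1$ and $w_0=0$ we have $\zeta=1/2$, $A(t)\to1$ and $L(t)\sim(8\pi at)^{-1/2}$.
\textbf{II.} For every target obeying \eqref{eq:power} with $\zeta>3/2$ we have $B(t)\to\int_0^1h(x)\ell(x)\,dx$.
\end{prop}

In case I the leading constant is that of full-batch descent at every stable batch size, whereas the SE formula multiplies it by $1/(1-\widetilde U(1))>1$. The reason is that the residual concentrates at $x=0$, where the features vanish and an error creates no noise.

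\section{Discussion}

The power laws determine the convergence exponent of SGD when $\zeta\le1$. For $\zeta>1$ they determine only its best and worst values, $\zeta$ and $\xi_*$. They do not determine the leading constant even for $\zeta<1$. \citet{vky} asked which properties of the data make the SE approximation accurate. Our results give an answer for the late-time loss: delocalization rules out the third phase, and the constant is then governed by the averages \eqref{eq:AB} of $h$ and $\ell$.

Some questions remain. The constants in Theorem~\ref{th:exp} depend on the stability margin, and we do not treat the boundary of the stability region. We do not claim that $A(t)$ and $B(t)$ converge for every kernel and target, and if $B(t)\to0$ then the last line of \eqref{eq:const} is only an upper bound. Finally, we do not know whether the third phase occurs for kernels and data used in practice.

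\begin{thebibliography}{99}\small
\bibitem[Aguech et~al.(2000)]{amp} R.~Aguech, E.~Moulines, P.~Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. \emph{SIAM J. Control Optim.} 39, 2000.
\bibitem[Bach and Moulines(2013)]{bm} F.~Bach, E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}, 2013.
\bibitem[Berthier et~al.(2020)]{berthier} R.~Berthier, F.~Bach, P.~Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. \emph{NeurIPS}, 2020. arXiv:2006.08212.
\bibitem[Bordelon and Pehlevan(2022)]{bp} B.~Bordelon, C.~Pehlevan. Learning curves for SGD on structured features. \emph{ICLR}, 2022.
\bibitem[Chover et~al.(1973)]{cnw} J.~Chover, P.~Ney, S.~Wainger. Functions of probability measures. \emph{J. Analyse Math.} 26, 1973.
\bibitem[De~Sa et~al.(2026)]{desa} C.~De~Sa, T.~D.~Ahle, Y.~Bulatov, C.~R\'e. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271, 2026.
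\bibitem[Derezi\'nski and Dong(2026)]{dd} M.~Derezi\'nski, X.~Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.
\bibitem[Feller(1971)]{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem[Ferbach et~al.(2025)]{ferbach} D.~Ferbach, K.~Everett, G.~Gidel, E.~Paquette, C.~Paquette. Dimension-adapted momentum outscales SGD. arXiv:2505.16098, 2025.
\bibitem[Gou\"ezel(2004)]{gouezel} S.~Gou\"ezel. Sharp polynomial estimates for the decay of correlations. \emph{Israel J. Math.} 139, 2004.
\bibitem[Hutter(2021)]{hutter} M.~Hutter. Learning curve theory. arXiv:2102.04074, 2021.
\bibitem[Li et~al.(2025)]{li} B.~Li, F.~Chen, Z.~Huang, L.~Wang, L.~Wu. Functional scaling laws in kernel regression: loss dynamics and learning rate schedules. arXiv:2509.19189, 2025.
\bibitem[Paquette et~al.(2024)]{paquette} E.~Paquette, C.~Paquette, L.~Xiao, J.~Pennington. 4+3 phases of compute-optimal neural scaling laws. \emph{NeurIPS}, 2024.
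\bibitem[Polyak(1964)]{polyak1964} B.~T.~Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4, 1964.
\bibitem[Sarig(2002)]{sarig} O.~Sarig. Subexponential decay of correlations. \emph{Invent. Math.} 150, 2002.
\bibitem[Stein(1970)]{stein} E.~M.~Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.
\bibitem[Varre et~al.(2021)]{varre} A.~Varre, L.~Pillaud-Vivien, N.~Flammarion. Last iterate convergence of SGD for least-squares in the interpolation regime. \emph{NeurIPS}, 2021. arXiv:2102.03183.
\bibitem[Velikanov et~al.(2023)]{vky} M.~Velikanov, D.~Kuznedelev, D.~Yarotsky. A view of mini-batch SGD via generating functions: conditions of convergence, phase transitions, benefit from negative momenta. \emph{ICLR}, 2023. arXiv:2206.11124.
\bibitem[Wang et~al.(2026)]{wang} J.-N.~Wang, Z.~Huang, K.~Li, Z.~Wang, L.~Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.
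\bibitem[Widom(1966)]{widom} H.~Widom. Hankel matrices. \emph{Trans. Amer. Math. Soc.} 121, 1966.
\bibitem[Yarotsky(2025)]{corner} D.~Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
\bibitem[Yarotsky and Velikanov(2025)]{yv} D.~Yarotsky, M.~Velikanov. SGD with memory: fundamental properties and stochastic acceleration. \emph{ICLR}, 2025. arXiv:2410.04228.
\end{thebibliography}

\appendix

\section{Related work}\label{app:related}

\paragraph{Exact asymptotics.}
Our setting and the power laws \eqref{eq:power} are those of \citet{vky}. Their SE family extends the Gaussian computation of \citet{bp}. \citet{yv} prove pointwise SE asymptotics for algorithms with finite memory and nonnegative propagators, and \citet{corner} treats infinite memory. These two papers cover more algorithms than we do, but for the true noise they give only comparison bounds, valid when $\Sigma$ is bounded by an SE map. \citet{desa} obtain exact constants for single-sample normalized SGD without momentum, with isotropic initialization and a bounded-kurtosis (near-Wick) condition, in a joint limit of large dimension and time. Scalar renewal equations also underlie the scaling laws of \citet{paquette,ferbach,li,wang}, which concern Gaussian or hypercontractive features.

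\paragraph{Bounds for general features.}
\citet{berthier} prove rates up to $t^{-1-s}$ when $\langle\psi,H^{-s}\psi\rangle$ is almost surely bounded. \citet{varre} prove such rates for the last iterate when $\E[\langle\psi,H^{-s}\psi\rangle\psi\otimes\psi]\preceq CH$. Neither condition follows from eigenvalue decay, so Theorem~\ref{th:exp} is consistent with these results. \citet{dd} prove the last-iterate bound $O(R\|\Delta_0\|^2/t)$ with an absolute constant for $\beta=0$ and $\alpha=1/R$. Their argument is a leave-one-out identity for products of positive contractions and is different from ours. We have not found the middle exponent in \eqref{eq:xistar} in the literature, nor the last-iterate rate $t^{1/\nu-2}$ under \eqref{eq:standing} and \eqref{eq:power} alone.

\paragraph{Techniques.}
Expansions in the number of noise injections go back to \citet{amp} and were used for least squares by \citet{bm}. That one long waiting time dominates a heavy-tailed renewal sum is classical \citep{cnw}. \citet{yv} explain the two SE phases by this principle, and Theorem~\ref{th:asym} is an operator version of their picture. Operator renewal theorems were developed by \citet{sarig} and \citet{gouezel} for kernels with summable norms, a property we do not assume. Lemma~\ref{lm:max} uses the standard device of controlling a maximal function by a square function \citep{stein}. The comparison with the Hilbert matrix in Appendix~\ref{app:upper} is the usual boundedness argument for positive Hankel matrices \citep{widom}. The first distribution in part II of Theorem~\ref{th:exp} is a version of the discrete model of \citet{hutter}.

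\section{The renewal sequence}\label{app:renewal}

\subsection{Noiseless propagators}

In this subsection $y_t$ stands for either $p_t$ or $q_t/a$. The constant $c$ of the next lemma is fixed for the rest of the paper.

\begin{lemma}\label{lm:scalar}
There is $c\in(0,a/2]$ such that, for all $\lambda\in(0,\lambda_1]$ and $t\ge0$,
\[
|y_t(\lambda)-e^{-a\lambda t}|+|y_{t+1}(\lambda)-y_t(\lambda)|\le\frac{C}{t+1}e^{-c\lambda t}.
\]
In particular, $|y_t(\lambda)|\le Ce^{-c\lambda t}$ and $\sum_t\lambda y_t(\lambda)^2\le C$.
\end{lemma}

\begin{proof}
The characteristic polynomial of \eqref{eq:pq} is $z^2-(1+\beta-\alpha\lambda)z+\beta$. At $\lambda=0$ it has the simple roots $1$ and $\beta$. On a small interval $[0,\lambda_0]$ the roots are therefore analytic, with $z_+=1-a\lambda+O(\lambda^2)\in(0,e^{-a\lambda/2}]$ and $|z_-|\le r_0<1$. On this interval $y_t=b_+z_+^t+b_-z_-^t$ with analytic $b_\pm$. Since $p_t(0)=1$ and $q_t(0)/a=1-\beta^t$, we have $b_+=1+O(\lambda)$. Hence
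\[
|y_t-e^{-a\lambda t}|\le C(\lambda+t\lambda^2)e^{-a\lambda t/2}+Cr_0^t\le\frac C{t+1}e^{-c\lambda t}
\]
for small $c$. For $\lambda\in[\lambda_0,\lambda_1]$ we have $|\beta|<1$ and $|1+\beta-\alpha\lambda|<1+\beta$, so both roots lie in the open unit disc. By compactness $y_t$ and $e^{-a\lambda t}$ decay exponentially, uniformly on this interval, and the same bound holds after decreasing $c$. The bound on $y_{t+1}-y_t$ follows, because $e^{-a\lambda t}-e^{-a\lambda(t+1)}\le a\lambda e^{-a\lambda t}$.
\end{proof}

\begin{lemma}[maximal inequality]\label{lm:max}
Let $1\le T\le t$ be integers, and let $X_T,\dots,X_t\succeq0$ satisfy $\sum_sX_s\preceq H$. Then for all $v\in\cH_-$
\begin{align}
\sum_{s=T}^t\|(y_s-S_t)v\|^2_{X_s}&\le C\Big(\frac{t-T+1}{T}\Big)^2\|e^{-cTH}v\|_H^2,\label{eq:max1}\\
\sum_{s=T}^t\|y_sv\|^2_{X_s}&\le C\Big(\frac tT\Big)^2\|e^{-cTH}v\|_H^2,\label{eq:max2}
\end{align}
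where $C$ does not depend on $T$, $t$, $v$ or the $X_s$.
\end{lemma}

\begin{proof}
Put $d_u=y_u-y_{u+1}$ for $T\le u<t$ and $d_t=y_t-S_t$. By Lemma~\ref{lm:scalar}, $|d_u(\lambda)|\le CT^{-1}e^{-c\lambda T}$. Since $y_s-S_t=\sum_{u=s}^td_u$, the Cauchy--Schwarz inequality gives
\[
\|(y_s-S_t)v\|^2_{X_s}\le(t-T+1)\sum_{u=T}^t\|d_uv\|^2_{X_s}.
\]
The vectors on the right do not depend on $s$. The sum over $s$ is thus at most $(t-T+1)\sum_u\|d_uv\|_H^2$, which proves \eqref{eq:max1}. Adding $\sum_s\|S_tv\|^2_{X_s}\le\|S_tv\|_H^2$ gives \eqref{eq:max2}.
\end{proof}

\subsection{Proof of Proposition \ref{pr:renewal}}

By \eqref{eq:noise}, \eqref{eq:duhamel} and induction, all $L(s)$ and $\E\|\eta_s\|^2$ are finite. The $\eta_s$ are martingale differences, so for $X\in\cK$ and $u\ge m$
\begin{equation}\label{eq:orth}
\E\|\Delta_u\|_X^2=\E\|\Delta_u^{(m)}\|_X^2+\sum_{s=m}^{u-1}\E\|q_{u-s}\eta_s\|_X^2
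=\E\|\Delta_u^{(m)}\|_X^2+\sum_{s=m}^{u-1}\E\|\Delta_s\|^2_{\cT_{u-s}X}.
\end{equation}
Take $X=G_{t-u}$ and sum over $u=m,\dots,t$. By \eqref{eq:Gt}, the double sum on the right equals $\sum_{s=m}^{t-1}\E\|\Delta_s\|^2_{G_{t-s}}$. It cancels all terms on the left except $\E\|\Delta_t\|^2_{G_0}=2L(t)$.\qed

\subsection{Proof of Proposition \ref{pr:stab}}

\textbf{From (3) to (2).} The series $\sum_n\cT^nH$ converges to a solution in $\cK$.

\textbf{From (2) to (3).} We have $H\preceq G\preceq\kappa H$ with some $\kappa>1$. Hence $\cT G=G-H\preceq rG$ with $r=1-1/\kappa$, and $\cT^nH\preceq\cT^nG\preceq\kappa r^nH$. Letting $n\to\infty$ in $G=\sum_{i<n}\cT^iH+\cT^nG$ proves uniqueness and the first equality in \eqref{eq:G}. The second follows from \eqref{eq:Gt}.

\textbf{From (3) to (1).} Summing \eqref{eq:renewal} over $t$ gives the following identity in $[0,\infty]$:
\begin{equation}\label{eq:total}
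\sum_t2L(t)=\sum_{n}\sum_s\|p_s\Delta_0\|^2_{\cT^nH}.
\end{equation}
Under (3) this is at most $C\sum_s\|p_s\Delta_0\|_H^2\le C\|\Delta_0\|^2$.

\textbf{From (1) to (2).} The sequences $q_{s+1}-\beta q_s$ and $\alpha p_s$ obey the same recurrence and agree at $s=0,1$. Hence $q_{s+1}=\alpha\sum_{j\le s}\beta^jp_{s-j}$, and Young's convolution inequality gives
\[
\|v\|^2_{\cQ X}\le\frac{\alpha^2}{(1-|\beta|)^2}\sum_s\|p_sv\|_X^2 .
\]
By \eqref{eq:total} and (1), $\sum_n\|v\|^2_{\cQ\cT^nH}<\infty$ for every $v\in\cH$. By the uniform boundedness principle, $Y=\sum_n\cQ\cT^nH$ is a bounded operator. Thus $\sum_n\cT^nH=H+\gamma\Sigma(Y)$ belongs to $\cK$, and it solves the equation in (2).\qed

\subsection{Proofs of Proposition \ref{pr:key} and Corollary \ref{cor:1t}}

Every tuple $(j_1,\dots,j_n)$ in \eqref{eq:Gt} has an entry $j_i\ge T:=\lceil t/n\rceil$. Fix $n$, $i$ and $j_1,\dots,j_{i-1}$. For $T\le j\le t$ let
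\[
X_j=\sum_{j_{i+1}+\dots+j_n=t-j_1-\dots-j_{i-1}-j}\cT_{j_{i+1}}\cdots\cT_{j_n}H .
\]
For $i=n$ this means $X_j=H$ if $j=t-j_1-\dots-j_{n-1}$, and $X_j=0$ otherwise. Each tuple $(j_{i+1},\dots,j_n)$ occurs for at most one $j$, so $\sum_jX_j\preceq\cT^{n-i}H\preceq Cr^{n-i}H$. By \eqref{eq:max2},
\[
\sum_{j=T}^tq_jX_jq_j\preceq Cn^2r^{n-i}He^{-2ctH/n}.
\]
The right side does not depend on $j_1,\dots,j_{i-1}$. Apply the map $\gamma\cT_{j_1}\cdots\cT_{j_{i-1}}\Sigma$, sum over all values of these indices, and then sum over $i$ and $n$. We obtain
\begin{equation}\label{eq:Gbar}
G_t\preceq\overline G_t:=C\sum_{n\ge1}n^2\sum_{i=1}^nr^{n-i}\,\cT^{i-1}\Sigma\big(He^{-2ctH/n}\big).
\end{equation}
This formula defines a nonincreasing family for all real $t>0$.

To prove \eqref{eq:key1}, insert into \eqref{eq:Gbar} the scalar inequalities
\[
t\,He^{-2ctH/n}\preceq Cn\,e^{-ctH/n},\qquad\sum_{j\ge t}He^{-2cjH/n}\preceq Cn\,e^{-ctH/n},
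\]
and use $\cT^{i-1}\Sigma(e^{-ctH/n})\preceq\epsilon(ct/n)\cT^{i-1}H\preceq C\epsilon(ct/n)r^{i-1}H$.

To prove \eqref{eq:key2}, note that $\Sigma$ and the maps $X\mapsto q_jXq_j$ are symmetric for the trace pairing. The adjoint of $\cT_{j_1}\cdots\cT_{j_{i-1}}\Sigma$ is therefore $\cT_{j_{i-1}}\cdots\cT_{j_1}\Sigma$. Summing over the indices, we get for bounded $X\succeq0$
\[
\Tr\big[\cT^{i-1}\Sigma(X)\big]=\Tr\big[X\,\cT^{i-1}\Sigma(I)\big]\le CRr^{i-1}\Tr[XH].
\]
Taking $X=He^{-2ctH/n}$ completes the proof of the proposition.\qed

\medskip
Now split the second sum in \eqref{eq:renewal} at $s=t/2$. Since $\sum_sG_{t-s}\preceq G\preceq CH$, we may apply \eqref{eq:max2} to the terms with $s\ge t/2$. This gives, with $C$ independent of $\Delta_0$,
\begin{equation}\label{eq:split}
2L(t)\le C\|e^{-ctH/2}\Delta_0\|_H^2+W(t),\qquad W(t)=\sum_{s<t/2}\|p_s\Delta_0\|^2_{\overline G_{t/2}} .
\end{equation}
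The first term is at most $C\|\Delta_0\|^2/t$. As $\bar\epsilon$ is bounded, $W(t)\le Ct^{-1}\sum_s\|p_s\Delta_0\|_H^2\le C\|\Delta_0\|^2/t$. This proves Corollary~\ref{cor:1t}.\qed

\section{Proof of Theorem \ref{th:exp}}\label{app:exp}

\subsection{Consequences of the power laws}

We use the following Abelian theorem \citep[Ch.~XIII.5]{feller}. If a finite measure on $[0,\infty)$ gives $[0,\lambda]$ mass $\sim Q\lambda^{s}$ as $\lambda\to0$, with $s>0$, then its Laplace transform is $\sim Q\Gamma(s+1)t^{-s}$ as $t\to\infty$. By \eqref{eq:power}, as $\lambda\to0$,
\begin{equation}\label{eq:masses}
\sum_{\lambda_k\le\lambda}\lambda_k\langle u_k,\Delta_0\rangle^2\sim K\Big(\frac\lambda\Lambda\Big)^{\zeta},\qquad
\sum_{\lambda_k\le\lambda}\lambda_k^2\sim\frac{\Lambda^{1/\nu}\lambda^{2-1/\nu}}{2\nu-1},\qquad
\sum_{\lambda_k\le\lambda}\lambda_k\sim\frac{\Lambda^{1/\nu}\lambda^{\sigma}}{\nu-1}.
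\end{equation}
With the constants \eqref{eq:cc}, it follows that
\begin{equation}\label{eq:abel}
\tfrac12\|S_t\Delta_0\|_H^2\sim\cs t^{-\zeta},\qquad
\tfrac{\gamma a^2}2\Tr[H^2S_{2t}]\sim\cn t^{-1-\sigma},\qquad
\Tr[HS_t]\asymp t^{-\sigma}.
\end{equation}
These quantities are bounded near $t=0$, so the corresponding upper bounds hold for all $t>0$. For $\zeta>1$ we also have $\Delta_0\in\cH$ and
\begin{equation}\label{eq:normdecay}
\|e^{-sH}\Delta_0\|^2=2\int_s^\infty\|e^{-uH}\Delta_0\|_H^2\,du\lesssim(1+s)^{1-\zeta}.
\end{equation}

\subsection{Part I: bounds}\label{app:upper}

The term $s=t$ in \eqref{eq:renewal} gives $2L(t)\ge\|p_t\Delta_0\|_H^2$. By Lemma~\ref{lm:scalar} and \eqref{eq:abel}, $\|(p_t-S_t)\Delta_0\|_H\lesssim t^{-1-\zeta/2}$. Hence $L(t)\gtrsim t^{-\zeta}$.

For the upper bound we use \eqref{eq:split}, whose first term is $O(t^{-\zeta})$. Proposition~\ref{pr:key} and \eqref{eq:abel} give
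\begin{equation}\label{eq:two}
\overline G_{t/2}\preceq Ct^{-1}H,\qquad \|\overline G_{t/2}\|\le\Tr\overline G_{t/2}\le Ct^{-1-\sigma}.
\end{equation}

\emph{Case $\zeta\le1$.} The first bound yields $W(t)\lesssim t^{-1}\sum_{s<t}(1+s)^{-\zeta}$. This is $O(t^{-\zeta})$ for $\zeta<1$ and $O(t^{-1}\log t)$ for $\zeta=1$.

\emph{Case $1<\zeta<2$.} Use the second bound and \eqref{eq:normdecay} for $s\le t^\sigma$, and the first bound for $s>t^\sigma$:
\[
W(t)\lesssim t^{-1-\sigma}\sum_{s\le t^\sigma}(1+s)^{1-\zeta}+t^{-1}\sum_{s>t^\sigma}s^{-\zeta}\lesssim t^{-1-\sigma(\zeta-1)}.
\]

\emph{Case $\zeta\ge2$.} We have $W(t)=\Tr[\overline G_{t/2}Z]\le\|Z\|\Tr\overline G_{t/2}$, where $Z=\sum_{s<t/2}p_s\Delta_0\otimes p_s\Delta_0$. The norm of $Z$ equals that of the Gram matrix of the vectors $p_s\Delta_0$. By Lemma~\ref{lm:scalar} and \eqref{eq:normdecay},
\[
|\langle p_s\Delta_0,p_{s'}\Delta_0\rangle|\le C\|e^{-c(s+s')H/2}\Delta_0\|^2\le\frac C{1+s+s'}.
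\]
The Hilbert matrix $(1/(1+s+s'))_{s,s'\ge0}$ has norm $\pi$. Hence $\|Z\|\le C$ and $W(t)\lesssim t^{-1-\sigma}$.\qed

\subsection{Part II: sharpness}\label{app:sharp}

Write $\theta=\Tr H$.

\paragraph{The fast distribution.}
Let $\psi=\sqrt\theta\,u_k$ with probability $\lambda_k/\theta$. For $X$ diagonal in the basis $u_k$ we have $\Sigma(X)=(\theta H-H^2)X$. Thus $\cT$ multiplies the $k$-th diagonal entry by $\gamma\omega(\lambda_k)(\theta-\lambda_k)$, and under stability these multipliers are at most $r$. Eq.~\eqref{eq:Gbar} then gives $\overline G_t\preceq C\sum_nn^3r^nH^2e^{-2ctH/n}$. Since $|p_s|\le C$ and $\|He^{-TH}\Delta_0\|^2\lesssim T^{-\zeta-1}$ for all $T>0$,
\[
W(t)\lesssim t\sum_nn^3r^n(t/n)^{-\zeta-1}\lesssim t^{-\zeta}.
\]
So $L(t)\asymp t^{-\zeta}$. For $\zeta<1$ this distribution also serves as the slow one, and we now assume $\zeta\ge1$.

\paragraph{The slow distribution.}
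Let $P_j$ be the spectral projection of $H$ onto $(2^{-j-1},2^{-j}]$, and let $n_j$ be its rank. By \eqref{eq:power} and \eqref{eq:masses} there is $i_0\ge1$ such that
\[
n_j\asymp2^{j/\nu},\qquad\|P_j\Delta_0\|^2\asymp2^{j(1-\zeta)}\qquad(j\ge i_0).
\]
Put $e_i=P_i\Delta_0/\|P_i\Delta_0\|$. We choose weights $\pi_{ij}$ for $i_0\le i<j$ as follows, with all unspecified weights equal to zero.
\begin{itemize}
\item If $1<\zeta<2$, then $\pi_{ij}=2^{-\sigma j}$ for $i=\lfloor\sigma j\rfloor$.
\item If $\zeta\ge2$, then $\pi_{ij}=2^{-\sigma j}$ for $i=i_0$.
\item If $\zeta=1$, fix integers $j_l$ with $\sigma j_1\ge i_0$ and $\sigma j_{l+1}\ge j_l$. Then $\pi_{ij}=2^{-i}$ for $j=j_l$ and $\sigma j_l\le i<j_l$.
\end{itemize}
In each case
\begin{equation}\label{eq:marg}
\sum_j\pi_{ij}\lesssim2^{-i},\qquad\sum_i\pi_{ij}\lesssim2^{-\sigma j}\asymp2^{-j}n_j .
\end{equation}
Let $\rho>0$ be small. With probability $\rho\pi_{ij}$ we draw a feature \emph{of type $(i,j)$},
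\begin{equation}\label{eq:type}
\psi=\sqrt{\theta/2}\,(e_i\pm u),
\end{equation}
where $u$ is uniform among the $n_j$ basis vectors in the range of $P_j$, and the sign is uniform and independent. These features contribute to the Hessian the operator
\[
H_1=\frac{\rho\theta}2\sum_{i,j}\pi_{ij}\Big(e_i\otimes e_i+\frac{P_j}{n_j}\Big).
\]
By \eqref{eq:marg}, $H_1\preceq C\rho\sum_{j\ge i_0}2^{-j}P_j\preceq H$ if $\rho$ is small enough. Diagonalize $H-H_1=\sum_m\lambda_m'u_m'\otimes u_m'$, and with probability $\lambda'_m/\theta$ draw $\psi=\sqrt\theta\,u_m'$. The total probability is $(\Tr H_1+\Tr(H-H_1))/\theta=1$, the Hessian is $H$, and always $\|\psi\|^2=\theta$. The construction does not involve the hyperparameters.

\paragraph{Its loss.}
We need three lower bounds.

First, $\|v\|^2_{\Sigma(P_j)}$ is the total variance of the random vector $\langle v,\psi\rangle P_j\psi$. It is at least the mean of the conditional variance given everything except the sign. For type $(i,j)$ this vector equals $\frac\theta2(\pm\langle v,e_i\rangle+\langle v,u\rangle)u$. Therefore
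\begin{equation}\label{eq:lb1}
\Sigma(P_j)\succeq\frac{\rho\theta^2}4\sum_i\pi_{ij}\,e_i\otimes e_i .
\end{equation}

Second, by Lemma~\ref{lm:scalar}, for large $j$ both $p_s(\lambda)$ and $q_s(\lambda)/a$ exceed $e^{-2a}/2$ whenever $\lambda\le2^{-j}$ and $2^{j-1}\le s\le2^{j+1}$. So if $j$ is large, $2^j\le t<2^{j+1}$ and $s\le2^{j-1}$, then
\begin{equation}\label{eq:lb2}
G_{t-s}\succeq\cT_{t-s}H=\gamma\Sigma(Hq_{t-s}^2)\succeq\frac1{Ct}\Sigma(P_j).
\end{equation}

Third, for all $i\ge i_0$,
\begin{equation}\label{eq:lb3}
\sum_{s\le2^i}\langle e_i,p_s\Delta_0\rangle^2\gtrsim2^i\|P_i\Delta_0\|^2\asymp2^{i(2-\zeta)}.
\end{equation}
For large $i$ this follows from the terms with $2^{i-1}\le s\le2^i$ and the bound on $p_s$ just stated. For the finitely many other $i$ it follows from the term $s=0$.

Inserting \eqref{eq:lb1}--\eqref{eq:lb3} into \eqref{eq:renewal}, and using $2^i\le2^{j-1}$, we find for large $j$
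\begin{equation}\label{eq:lb}
L(t)\gtrsim\frac1t\sum_i\pi_{ij}2^{i(2-\zeta)},\qquad2^j\le t<2^{j+1}.
\end{equation}
The right side is of order $t^{-1-\sigma+\sigma(2-\zeta)}=t^{-\xi_*}$ if $1<\zeta<2$, and of order $t^{-1-\sigma}$ if $\zeta\ge2$. If $\zeta=1$ and $j=j_l$, it is of order $j/t\asymp t^{-1}\log t$. Part I supplies the matching upper bounds.

\paragraph{Compact support.}
Divide the vectors \eqref{eq:type} by $j$, and take $\rho$ so small that their total probability is at most $1/4$. This only decreases $H_1$; define $\lambda_m',u'_m$ from the new $H-H_1$. Since $\sum_m\lambda_m'\le\theta$, there are $\theta_m\in(0,2\theta]$ with $\theta_m\to0$ and $\sum_m\lambda'_m/\theta_m\le3/4$. Draw $\psi=\sqrt{\theta_m}\,u'_m$ with probability $\lambda'_m/\theta_m$, and give the remaining probability to $\psi=0$. The Hessian is again $H$. The values of $\psi$ form a sequence converging to $0$, so the support is compact. The right sides of \eqref{eq:lb1} and \eqref{eq:lb} acquire the factor $j^{-4}\asymp(\log t)^{-4}$.\qed

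\section{The leading term and its constants}\label{app:const}

\subsection{Proof of Theorem \ref{th:asym}}

Write $M=\Ls+\Ln$. Both $L(t)$ and $M(t)$ are $\gtrsim t^{-\zeta}$, so we may assume $\xi\le\zeta$. By tightness and dominated convergence, $\bar\epsilon(t)\to0$. Since $S_tGS_t\preceq CHS_{2t}\preceq Ct^{-1}S_t$, Eqs.~\eqref{eq:noise} and \eqref{eq:eps} give
\begin{equation}\label{eq:onenoise}
\E\|S_t\eta_s\|_G^2\le C\,\frac{\epsilon(at)}t\,L(s)\qquad\text{for all }s .
\end{equation}

Fix $\delta\in(0,1/8]$, put $m=\lceil\delta t\rceil$, and let $t$ be so large that $m\le2\delta t$. In Steps 1--3 the constants $C$ do not depend on $\delta$, and $o(1)$ refers to $t\to\infty$ at fixed $\delta$. Set
\[
L^*(t)=\max_{\delta t\le u<t}L(u),\qquad D(t)=\|e^{-ctH/2}\Delta_0\|_H^2+\Tr[He^{-ctH}N_m].
\]
By Proposition~\ref{pr:renewal}, $2L(t)=J_1+J_2$, where
\[
J_1=\sum_{u=m}^{t-m}\E\|\Delta_u^{(m)}\|^2_{G_{t-u}},\qquad J_2=\sum_{j<m}\E\|\Delta^{(m)}_{t-j}\|^2_{G_j}.
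\]

\paragraph{Step 1: the middle of the interval.}
By \eqref{eq:orth}, $\E\|\Delta^{(m)}_u\|_H^2\le2L(u)$. In $J_1$ we have $G_{t-u}\preceq\overline G_m\preceq\bar\epsilon(m)H/m$. Hence $J_1\le2\delta^{-1}\bar\epsilon(m)L^*(t)=o(1)L^*(t)$.

\paragraph{Step 2: the two ends.}
Let $z=S_t(\Delta_0-a\sum_{s<m}\eta_s)$. Since $c\le2a$, we have $\E\|z\|_H^2\le CD(t)$. By orthogonality,
\[
\sum_{j<m}\E\|\Delta^{(m)}_{t-j}-z\|^2_{G_j}=\sum_{j<m}\|(p_{t-j}-S_t)\Delta_0\|^2_{G_j}+\sum_{s<m}\E\sum_{j<m}\|(q_{t-j-s}-aS_t)\eta_s\|^2_{G_j}.
\]
All time indices lie in $[T,t]$ with $T=t-2m\ge t/2$, and $(t-T+1)/T\le12\delta$. We apply \eqref{eq:max1} to each sum over $j$, using $\sum_jG_j\preceq CH$, and find that the right side is at most $C\delta^2D(t)$. The triangle inequality for the seminorm $(\sum_{j<m}\E\|\cdot\|^2_{G_j})^{1/2}$ now gives $|J_2-\sum_{j<m}\E\|z\|^2_{G_j}|\le C\delta D(t)$. Together with the tail bound in \eqref{eq:key1}, this yields
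\[
\big|J_2-\E\|z\|_G^2\big|\le C(\delta+\bar\epsilon(m))D(t).
\]
Finally, $2M(t)-\E\|z\|_G^2=a^2\sum_{s=m}^{t-1}\E\|S_t\eta_s\|_G^2$, which is $o(1)L^*(t)$ by \eqref{eq:onenoise}. Altogether,
\begin{equation}\label{eq:master}
|L(t)-M(t)|\le(C\delta+o(1))\,D(t)+o(1)\,L^*(t).
\end{equation}

\paragraph{Step 3: suppose that $L(t)=O(t^{-\xi})$.}
We show that $D(t)\le Ct^{-\xi}$. Let $\Pi_\lambda$ be the spectral projection of $H$ onto $(0,\lambda]$. We claim that
\begin{equation}\label{eq:claim}
\Tr[H\Pi_\lambda N_t]=\sum_{s<t}\E\|\Pi_\lambda\eta_s\|_H^2\le Ct\lambda^{1+\xi}\qquad(\lambda\ge1/t).
\end{equation}
We have $\E\|\eta_s\|^2\le2\gamma RL(s)\le C$, which proves the claim for $\lambda$ bounded away from $0$. For small $\lambda$ put $u=\lfloor1/\lambda\rfloor\le t$. By Lemma~\ref{lm:scalar}, $q_{u-s}\ge ae^{-a}/2$ on $(0,\lambda]$ for all $s<u/2$. The terms with $s<u/2$ therefore contribute at most
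\[
C\sum_{s<u}\E\|q_{u-s}\eta_s\|_H^2\le CL(u)\le C\lambda^\xi\le Ct\lambda^{1+\xi}.
\]
Each of the other terms is at most $\lambda\E\|\eta_s\|^2\le C\lambda L(s)\le C\lambda^{1+\xi}$. This proves \eqref{eq:claim}.

Splitting the spectrum into the intervals $((k-1)/t,k/t]$, we obtain
\[
\Tr[He^{-ctH}N_m]\le\sum_{k\ge1}e^{-c(k-1)}\,Ct\,(k/t)^{1+\xi}\le Ct^{-\xi}.
\]
The other term of $D(t)$ is $O(t^{-\zeta})$. Now \eqref{eq:master} gives $\limsup_tt^\xi|L(t)-M(t)|\le C\delta$. Since $\delta$ is arbitrary, \eqref{eq:asym} follows, and with it $M(t)=O(t^{-\xi})$. If $\xi>1$, then by \eqref{eq:onenoise} replacing $N_t$ by $N_\infty$ changes $\Ln(t)$ by at most $C\epsilon(at)t^{-1}\sum_{s\ge t}L(s)=o(t^{-\xi})$.

\paragraph{Step 4: suppose that $M(t)=O(t^{-\xi})$.}
Take $\delta=c/(8a)$ and $t'=\lfloor ct/(2a)\rfloor$. For large $t$ we have $m\le t'$ and $e^{-ctH}\preceq S_{2t'}$. Since $H\preceq G$, this implies $D(t)\le CM(t')=O(t^{-\xi})$. By \eqref{eq:master}, for all large $t$,
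\[
t^\xi L(t)\le C+\tfrac12\max_{u<t}u^\xi L(u).
\]
By induction $t^\xi L(t)$ is bounded.\qed

\subsection{Proof of Theorem \ref{th:const}}

\paragraph{The rate.}
Let $\xi=\min(\zeta,1+\sigma)<2$. We first check that $L(t)=O(t^{-\xi})$. If $\zeta\notin[1,2)$, this is part I of Theorem~\ref{th:exp}. If the features are delocalized, then $\bar\epsilon(t)\lesssim t^{-\sigma}$, and \eqref{eq:split} gives
\[
L(t)\lesssim t^{-\zeta}+t^{-1-\sigma}\sum_{s<t}(1+s)^{-\zeta}\lesssim t^{-\xi}.
\]
Thus \eqref{eq:asym} holds. By \eqref{eq:onenoise}, $\Ln(t)\le C\epsilon(at)t^{-1}\sum_{s<t}L(s)$. If $\zeta<1+\sigma$, then either $\zeta<1$ or the features are delocalized, and in both cases this bound is $o(t^{-\zeta})$.

\paragraph{The signal term.}
Let $Y=\cQ G$, a bounded operator. The equation $G=H+\gamma\Sigma(Y)$ and \eqref{eq:Sigma} give
\begin{equation}\label{eq:Gh}
\|v\|_G^2=\int h(x)\langle v,\psi(x)\rangle^2d\mu(x)-\gamma\|Hv\|_Y^2 .
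\end{equation}
Since $1\le h\le1+C\|\psi\|^2$, the integral is at most $C\|v\|_H^2$ by \eqref{eq:standing}. So \eqref{eq:Gh} extends to $\cH_-$, and $1\le A(t)\le C$. For $v=S_t\Delta_0$ the last term is $O(t^{-\zeta-1})$. By \eqref{eq:abel}, $\Ls(t)=(\cs A(t)+o(1))t^{-\zeta}$.

\paragraph{The noise term.}
Let $\zeta\ge1+\sigma$, so that $\xi=1+\sigma>1$ and we may use $N_\infty$. By \eqref{eq:noise} and \eqref{eq:Sigma},
\[
\Tr[S_tGS_tN_\infty]=\gamma\int\ell(x')\|S_t\psi(x')\|_G^2\,d\mu(x')-\gamma\sum_s\E\|S_tH\Delta_s\|_G^2 .
\]
The last sum is at most $C\|HS_t\|^2\sum_sL(s)=O(t^{-2})$. In the integral we use \eqref{eq:Gh} with $v=S_t\psi(x')$. The term with $Y$ contributes at most $C\|HS_t\|^2\int\ell\|\psi\|^2d\mu$, which is $O(t^{-2})$ because $\int\ell\|\psi\|^2d\mu\le2R\sum_sL(s)$. Since $\iint k_t^2\,d\mu\,d\mu=\Tr[H^2S_{2t}]$, we get
\[
\Ln(t)=\tfrac{\gamma a^2}2B(t)\Tr[H^2S_{2t}]+o(t^{-1-\sigma}).
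\]
By Theorem~\ref{th:asym} the left side is $O(t^{-1-\sigma})$, so $B(t)$ is bounded. Now \eqref{eq:abel} gives $\Ln(t)=(\cn B(t)+o(1))t^{-1-\sigma}$, and \eqref{eq:const} follows.\qed

\medskip
We also record the series for $\ell$ when $\zeta>1$. By \eqref{eq:noise}, \eqref{eq:Sprop} and \eqref{eq:duhamel},
\[
\E[\eta_t\otimes\eta_t]=\gamma\Sigma(p_t\Delta_0\otimes p_t\Delta_0)+\sum_{s<t}\cT_{t-s}\E[\eta_s\otimes\eta_s].
\]
Iterating, summing over $t$ and using \eqref{eq:duhamel} once more, we obtain
\begin{equation}\label{eq:ellseries}
N_\infty=\gamma\sum_{n,s\ge0}\cT^n\Sigma(p_s\Delta_0\otimes p_s\Delta_0),\qquad
\ell(x)=\sum_s\langle p_s\Delta_0,\psi(x)\rangle^2+\sum_j\|q_j\psi(x)\|^2_{N_\infty}.
\end{equation}

\subsection{Proof of Corollary \ref{cor:SE}}

Put $h_0=1/(1-\widetilde U(1))$ and $g(\lambda)=h_0/(1+\tau\gamma\lambda\omega(\lambda))$. By \eqref{eq:SE}, \eqref{eq:omega} and \eqref{eq:U1},
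\[
H+\cT\big(Hg(H)\big)=\big(1+h_0\widetilde U(1)\big)H-\tau\gamma H^2\omega(H)g(H)=Hg(H).
\]
By Proposition~\ref{pr:stab} the dynamics is stable and $G=Hg(H)$. As $\epsilon(T)\lesssim T^{-\sigma}$, the first paragraph of the previous proof applies. Since $g(\lambda)=h_0+O(\lambda)$, we have $\Ls(t)\sim h_0\cs t^{-\zeta}$. For $\zeta\ge1+\sigma$, Eqs.~\eqref{eq:noise} and \eqref{eq:SE} give
\[
\Ln(t)=\tfrac{\gamma a^2}2\big(\Tr[H^2g(H)S_{2t}]+O(t^{-2})\big)\sum_{s<t}2L(s)=\Big(h_0\cn\sum_{s\ge0}2L(s)+o(1)\Big)t^{-1-\sigma}.
\]
The generating function identity of \citet{vky} at $z=1$ gives $\sum_s2L(s)=h_0\widetilde V(1)$.\qed

\subsection{Examples}\label{app:examples}

\paragraph{Proof of Proposition \ref{pr:brown}.}
The kernel has eigenvalues $\lambda_k=(\pi(k-\frac12))^{-2}$ and eigenfunctions $\phi_k(x)=\sqrt2\sin(\pi(k-\frac12)x)$. These are uniformly bounded, so the features are delocalized and Theorem~\ref{th:const} applies. The function $h$ is continuous, and $1\le h(x)\le1+Cx$ because $\|\psi(x)\|^2=x$.

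If a sequence $b_k\ge0$ is unimodal and tends to $0$, then summation by parts gives
\begin{equation}\label{eq:parts}
\Big|\sum_kb_ke^{i\pi(k-1/2)u}\Big|\le\frac{2\max_kb_k}{\sin(\pi u/2)},\qquad0<u<2 .
\end{equation}

\emph{I.} We have $\int_0^1\phi_k=\sqrt{2\lambda_k}$. Hence $\Lambda=\pi^{-2}$, $K=2\pi^{-2}$, $\zeta=1/2$ and $\cs=(8\pi a)^{-1/2}$. The residual is $f_t=-\sum_k\sqrt{2\lambda_k}\,e^{-at\lambda_k}\phi_k$, so \eqref{eq:parts} gives $|f_t(x)|\le Ct^{-1/2}/x$. On the other hand, $\int f_t^2\asymp t^{-1/2}$. The normalized measures $f_t^2dx$ therefore converge weakly to the point mass at $0$, and $A(t)\to h(0)=1$.

\emph{II.} We have $k_t(x,x')=F_t(x-x')-F_t(x+x')$, where $F_t(u)=\sum_k\lambda_ke^{-at\lambda_k}\cos(\pi(k-\frac12)u)$. If $|x-x'|\ge\delta$, then $\delta\le x+x'\le2-\delta$, and \eqref{eq:parts} gives $|k_t|\le C/(\delta t)$. Since $\iint k_t^2\asymp t^{-3/2}$, the normalized measures $k_t^2\,dx\,dx'$ concentrate on the diagonal. Their marginal densities are convex combinations of the functions $\phi_k^2(x')=1-\cos(\pi(2k-1)x')\le2$, in which the weight of each fixed $k$ tends to $0$.

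As these densities and $h$ are bounded and $\ell\in L^1$, approximation in $L^1$ reduces the claim to bounded $\ell$. By uniform continuity we may then replace $h(x)$ by $h(x')$ in \eqref{eq:AB}. The Riemann--Lebesgue lemma gives $B(t)\to\int_0^1h\ell\,dx$.\qed

\paragraph{Tightness cannot be dropped from Theorem \ref{th:asym}.}
Take the fast distribution of Appendix~\ref{app:sharp} with $\theta=1$ and $\zeta<1$, and let $b=1$, $\beta=0$, $0<\alpha<2$. The multipliers of $\cT$ are $\alpha(1-\lambda_k)/(2-\alpha\lambda_k)$. They are at most $\alpha/2$ and tend to $\alpha/2$. So SGD is stable and
\[
\Ls(t)\sim(1-\alpha/2)^{-1}\cs t^{-\zeta}.
\]
On the other hand, each step multiplies the $k$-th coordinate of the error by $1-\alpha$ with probability $\lambda_k$ and leaves it unchanged otherwise. Hence
\[
L(t)=\tfrac12\sum_k\lambda_k\langle u_k,\Delta_0\rangle^2\big(1-\alpha(2-\alpha)\lambda_k\big)^t\sim(1-\alpha/2)^{-\zeta}\cs t^{-\zeta}.
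\]
This constant is strictly smaller than that of $\Ls$. Since $\Ln\ge0$, Eq.~\eqref{eq:asym} fails with $\xi=\zeta$.

\end{document}
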